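\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\d{\,\mathrm{d}}
\def\ind{{\mathbb I}}
\def\K{{\mathcal K}}

\begin{document}
\title{On the losses for which $M$-quantiles can equal quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $L_p$-quantiles of the Student $t$ distribution with $p$ degrees of freedom are its quantiles \citep{BBP}. We study how far this phenomenon extends beyond power losses. Let the derivative $\psi$ of the loss be concave or convex on $[0,\infty)$, with $\psi(0+)=0$ and $\psi'/\psi$ eventually monotone. We prove that some nondegenerate distribution has equal $M$-quantiles and quantiles at every level if and only if the loss has no linear asymptote and grows subexponentially. Inside this range there is a second sharp threshold, for convex $\psi$ satisfying a regularity condition at infinity. Put $p(t)=1+t\psi'(t)/\psi(t)$. If $\int_1^\infty \mathrm{d}t/(t\log^3p(t))$ diverges, these distributions form a two-parameter family of symmetric laws. If it converges, there are further families, which contain asymmetric laws. For $\psi(t)=\exp\exp((\log t)^\alpha)$ at infinity, asymmetric solutions exist exactly when $1/3<\alpha<1$, and there is no solution when $\alpha\ge1$.
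\end{abstract}

\textbf{keywords}: $M$-quantiles; expectiles; Student $t$ distribution; integral test; decreasing Markov chains.

\section{Introduction}

The $M$-quantiles of \cite{BC} are obtained by replacing the absolute value in the definition of a quantile by a convex loss $\Psi$. They include the expectiles of \cite{NP} and the $L_p$-quantiles of \cite{Chen}. They are used in robust regression, usually with the Huber loss, and as risk measures \citep{BKMR}. Their level is not in general a probability, so it is natural to ask when the $\tau$ $M$-quantile is the $\tau$ quantile for every $\tau$. We call a nondegenerate distribution with this property a \emph{Koenker distribution} for the loss.

\cite{Koenker} showed that for the quadratic loss these are the affine images of the Student $t_2$ distribution; see \cite{AR} and \cite{Zou} for other relations between expectiles and quantiles. \cite{BBP} proved that $t_p$ is a Koenker distribution for $\Psi(t)=t^p$ when $p$ is an integer. \cite{BMP} extended this to real $p$ and to pairs of $L_p$-quantiles. Related characterisations of $t_2$ and $t_3$ have been expressed through order statistics \citep{NBA,YA}. All these results concern power losses. We know of no earlier existence or classification theorem for other losses.

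In this paper we show that the phenomenon does not depend on the homogeneity of the loss, and we locate its limits. Suppose that $\psi=\Psi'$ vanishes at the origin and is concave or convex, and that $\psi'/\psi$ is eventually monotone. Theorem~\ref{th:exist} states that a Koenker distribution exists if and only if
\[
t\psi(t)-\Psi(t)\to\infty\qquad\text{and}\qquad \psi'(t)/\psi(t)\to0\qquad(t\to\infty).
\]
Thus there is none for the Huber, pseudo-Huber and $\log\cosh$ losses, or for $\Psi(t)=\cosh t-1$. There are Koenker distributions for the bounded function $\psi(t)=t/(1+t)$, and also for $\psi(t)=te^{\sqrt t}$. All of them have infinite expected loss, as $t_p$ does.

Theorem~\ref{th:test}, our main result, determines when the solutions keep the structure of the Student family. It applies to convex, subexponential $\psi$ for which $\log(\psi'/\psi)$ is eventually a concave or convex function of $\log t$. Define the \emph{local order} $p(t)=1+t\psi'(t)/\psi(t)$, which equals $p$ for the $L_p$ loss. Then all Koenker distributions are symmetric if and only if
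\begin{equation}\label{eq:test}
\mathcal I(\psi):=\int_1^\infty\frac{\mathrm{d}t}{t\,(\log p(t))^3}=\infty .
\end{equation}
The same condition is necessary and sufficient for a Koenker distribution to be determined by its median and by one further number, its flux, which replaces the scale parameter. We do not address uniqueness for concave $\psi$.

The proofs use several ideas from elsewhere. We start from the observation of \cite{Jones} that $M$-quantiles are the quantiles of another distribution. Our flux has the form of the mean-field current of a long-range asymmetric exclusion process \citep{SU,SS}, and the comparison of two solutions through their maximum is modelled on the $L^1$ theory of conservation laws \citep{Kruzhkov}. The tails of a solution are governed by a decreasing Markov chain. It is known that such chains can remember a phase from arbitrarily far away, for instance in leader election \citep{JLL} and group Russian roulette \citep{BKM}. To show when our chain forgets its phase, we use a square-summable shift of the noise, in the manner of \cite{Kakutani} and \cite{Shepp}.

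Section~\ref{sec:M} introduces the flux and constructs approximate solutions. Section~\ref{sec:chain} relates the tails to the Markov chain. The main theorems are stated and proved in Section~\ref{sec:main}. The longest argument about the chain is in the Appendix.

\section{$M$-quantiles}\label{sec:M}

A \emph{score} is a continuous function $\psi$ on $[0,\infty)$ which is concave or convex, vanishes at $0$ and is positive elsewhere. It is then nondecreasing and locally absolutely continuous. Let $k$ be its right derivative, and put
\[
\Psi(t)=\int_0^t\psi,\qquad \lambda(t)=\frac{k(t)}{\psi(t)},\qquad a(t)=t\lambda(t)=p(t)-1,\qquad m(t)=\int_0^tsk(s)\d s=t\psi(t)-\Psi(t).
\]
The function $m$ is bounded exactly when $\Psi$ has a linear asymptote. For convex scores $a\ge1$.

We only consider random variables $Y$ with $E[\psi(|Y-x|)]<\infty$ for all $x$. Write $F$ for the distribution function, $\bar F=1-F$, and
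\[
L(x)=E[\psi((x-Y)_+)]=\int_{-\infty}^xF(u)k(x-u)\d u,\qquad U(x)=E[\psi((Y-x)_+)]=\int_x^\infty\bar F(v)k(v-x)\d v .
\]
A $\tau$ $M$-quantile is a solution $x$ of the first order condition $\tau U(x)=(1-\tau)L(x)$. A nondegenerate $F$ is a \emph{Koenker distribution} for $\psi$ if, for every $\tau\in(0,1)$, some $\tau$ $M$-quantile is a $\tau$ quantile.

We define the \emph{flux} of $F$ at $y$ by
\[
J(y)=\iint_{u<y<v}F(u)\bar F(v)k(v-u)\d u\d v .
\]
For $x<y$ we have
\begin{equation}\label{eq:J}
J(y)+\int_x^y\bar FL=J(x)+\int_x^yFU,
\end{equation}
because both sides equal the integral of $F(u)\bar F(v)k(v-u)$ over $\{u<v,\ u<y,\ v>x\}$. Hence, if $J$ is finite at one point, it is finite everywhere and $J'=FU-\bar FL$ almost everywhere. Replacing $Y$ by $-Y$ replaces $J(y)$ by $J(-y)$.

\begin{proposition}\label{pr:basic}
A nondegenerate $F$ is a Koenker distribution if and only if $FU=\bar FL$ on $\R$. In that case $F$ is continuous, $0<F<1$, and $J$ is a constant in $(0,\infty]$.
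\end{proposition}
\begin{proof}
The function $G=L/(L+U)$ is continuous and nondecreasing, and the $\tau$ $M$-quantiles are the solutions of $G=\tau$. Suppose that one of them, $x_\tau$, is a $\tau$ quantile. If $\tau<G(x)$, then $x_\tau<x$ and $F(x)\ge\tau$. If $\tau>G(x)$, then $x_\tau>x$ and $F(x)\le\tau$. So a Koenker distribution satisfies $F=G$, that is, $FU=\bar FL$. Conversely, if $F=G$, then all $M$-quantiles and quantiles agree.

If the support had a finite upper endpoint $x_1$, then for $x<x_1$ we would get $\bar F(x)L(x)\le U(x)\le\bar F(x)\psi(x_1-x)$. This gives $L(x_1)=0$, so $Y$ would be degenerate. The lower endpoint is treated in the same way. Thus $0<F<1$ and $J>0$, and $J$ is constant by \eqref{eq:J}.
\end{proof}

Call a score \emph{admissible} if $m(t)\to\infty$ and $\lambda$ is eventually nonincreasing with limit $0$. We assume this for the rest of the section. Then $k>0$ on $(0,\infty)$, and we can fix $t_0\ge1$ with $\lambda(t_0)\le1$ and
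\begin{equation}\label{eq:t0}
\lambda(t)\ge\lambda(v)\qquad\text{whenever }0<t\le v\text{ and }v\ge t_0 .
\end{equation}
Indeed, $\lambda$ is nonincreasing if $\psi$ is concave, and $\lambda(t)\ge1/t$ if $\psi$ is convex. Integrating \eqref{eq:t0} and using $1-e^{-z}\ge z/(1+z)$, we obtain, for $v\ge t_0$, $t\ge0$ and $0<y\le v$,
\begin{equation}\label{eq:growth}
\frac{k(v+t)}{k(v)}\le\frac{\psi(v+t)}{\psi(v)}\le e^{t\lambda(v)},\qquad\qquad
\psi(v)-\psi(v-y)\ge\frac{k(v)}{\lambda(v)+1/y}.
\end{equation}
If $\psi$ is convex, there is also a constant $C$ such that
\begin{equation}\label{eq:sub}
k(u+v)\le C(1+k(u))(1+k(v)),\qquad u,v>0 .
\end{equation}
To see this, let $u\le v$. For $u\le t_0$ the bound follows from \eqref{eq:growth} and the local boundedness of $k$. For $u>t_0$ put $w=1/\lambda(u)\in[1,u]$. Then
\[
k(u)=\frac{\psi(u)}{w}\ge\frac{\psi(w)}{w}e^{(u-w)\lambda(u)}\ge\psi(1)e^{u\lambda(v)-1},
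\]
while $k(u+v)\le k(v)e^{u\lambda(v)}$. In particular, for a convex admissible score the flux is always finite.

For $j>0$, let $\K_j$ be the set of distributions which have $0$ as a median and satisfy $J\le j$ on $\R$. This set is closed under reflection.

\begin{proposition}\label{pr:compact}
Every $F\in\K_j$ satisfies
\begin{equation}\label{eq:tails}
\bar F(x)\le\frac{2j}{m(x/2)}\quad(x>0),\qquad\qquad\int_y^\infty\bar Fk\le2j\Big(\lambda(y)+\frac1y\Big)\quad(y\ge t_0).
\end{equation}
Every sequence in $\K_j$ has a weakly convergent subsequence. Along it, $J(0)$ and each $L(x)$ and $U(x)$ converge to the corresponding finite quantities of the limit.
\end{proposition}
\begin{proof}
Recall that $F\ge1/2$ on $(0,\infty)$. Keeping only the pairs with $v-u\le x/2$ gives $J(x/2)\ge\bar F(x)m(x/2)/2$. Keeping only $u>0$ gives
\[
J(y)\ge\frac12\int_y^\infty\bar F(v)\,(\psi(v)-\psi(v-y))\d v .
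\]
Together with \eqref{eq:growth}, these inequalities prove \eqref{eq:tails}. By \eqref{eq:tails} and its reflection, $\K_j$ is tight and $\psi(|Y|)$ is uniformly integrable over $\K_j$. Since $\psi(|Y-x|)\le C_x(1+\psi(|Y|))$, the convergence of $L$ and $U$ follows.

It remains to treat $J(0)=\iint_{u,v>0}F(-u)\bar F(v)k(u+v)\d u\d v$. If $\psi$ is convex, \eqref{eq:tails} shows that $\bar F(v)(1+k(v))$ and $F(-u)(1+k(u))$ converge in $L^1(0,\infty)$, and \eqref{eq:sub} gives the claim.

If $\psi$ is concave, put $\mu=1+m$. As $k$ is nonincreasing, $\mu(ru)\le r^2\mu(u)$ for $r\ge1$. So both tails are bounded by $C/\mu$, and dominated convergence applies provided that
\[
\iint_{0<u<v}\frac{k(v)}{\mu(u)\mu(v)}\d u\d v=\int_1^\infty\int_0^\infty\frac1{\mu(u)}\log\frac{\mu(ru)}{\mu(u)}\,\frac{\mathrm du}{u}\,\frac{\mathrm dr}{r^2}
\]
is finite. The equality follows from $k(v)/\mu(v)=(\log\mu)'(v)/v$ and Tonelli's theorem. For $1\le z\le r^2$ we have $\log z\le(1+2\log r)(1-1/z)$. Hence the inner integral is at most
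\[
(1+2\log r)\int_0^\infty\Big(\frac1{\mu(u)}-\frac1{\mu(ru)}\Big)\frac{\mathrm du}u=(1+2\log r)\log r,
\]
which is integrable against $r^{-2}\d r$.
\end{proof}

Next we construct bounded distributions, with prescribed flux at the median, for which the coincidence holds at central levels.

\begin{proposition}\label{pr:approx}
Let $j>0$ and let $R_-,R_+$ satisfy $m(R_\pm/2)>4j$. There exist $\epsilon_\pm\in(0,1/2)$ and $F\in\K_j$, supported in $[-R_-,R_+]$, such that $J(0)=j$, $G(0)=1/2$ and
\[
F=\max\{\epsilon_-,\min\{G,1-\epsilon_+\}\}\qquad\text{on }(-R_-,R_+),
\]
where $G=L/(L+U)$. If $R_-=R_+$, then $F$ can be chosen symmetric. Any weak limit of such distributions, as $R_\pm\to\infty$, is a Koenker distribution with median $0$ and flux $j$.
\end{proposition}
\begin{proof}
The distribution functions with support in $[-R_-,R_+]$ and median $0$ form a compact convex set $\mathcal D\subset L^1(-R_-,R_+)$. For them $L(x)+U(x)\ge\psi(|x|)/2$, so $G$ is defined and nondecreasing on $\R\setminus\{0\}$. Let $\pi_I$ denote the nearest point projection onto an interval $I$, and put $J_\pm=\max_{\pm y\ge0}J(y)$. Map $(F,\epsilon_-,\epsilon_+)\in\mathcal D\times[0,1/2]^2$ to
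\[
F^*=\begin{cases}\pi_{[\epsilon_-,1/2]}(G)&\text{on }(-R_-,0),\\ \pi_{[1/2,1-\epsilon_+]}(G)&\text{on }(0,R_+),\end{cases}
\qquad\qquad\epsilon_\pm^*=\pi_{[0,1/2]}(\epsilon_\pm+j-J_\pm).
\]
For $x\neq0$, $G(x)$ depends continuously on $F$. Also $F\mapsto J$ is Lipschitz into the supremum norm, with constant $2\psi(R_-+R_+)$. The map is therefore continuous, and it has a fixed point by Schauder's theorem. If $R_-=R_+$, we may restrict it to symmetric $F$ and $\epsilon_-=\epsilon_+$.

Consider a fixed point, and note that $J'=(L+U)(F-G)$. If $\epsilon_+=0$, then $F\ge G$ on $(0,R_+)$, so $J_+=J(R_+)=0$ and $\epsilon_+^*>0$. If $\epsilon_+=1/2$, then $F=1/2$ on $(0,R_+)$, so $J_+\ge m(R_+/2)/4>j$ and $\epsilon_+^*<1/2$. Both are impossible. Thus $0<\epsilon_+<1/2$ and $J_+=j$. Likewise $0<\epsilon_-<1/2$ and $J_-=j$.

Now $F$ is nondegenerate, so $G$ is continuous at $0$. If $G(0)<1/2$, then $J$ is nondecreasing on $(-\infty,0]$ and strictly increasing just to the right of $0$, which contradicts $J_+=J_-$. The case $G(0)>1/2$ is symmetric. Hence $G(0)=1/2$, $F$ has the stated form, and $J$ attains its maximum $j$ at $0$.

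Finally, \eqref{eq:tails} gives $\epsilon_\pm\to0$ as $R_\pm\to\infty$. By Proposition~\ref{pr:compact} a weak limit has $J(0)=j$, so it is nondegenerate, and it satisfies $F=G$.
\end{proof}

\section{Properties of an associated Markov chain}\label{sec:chain}

In this section $\psi$ is convex and admissible. Let $X_0>X_1>\cdots$ be the Markov chain on $(0,\infty)$ with transition density
\[
P(v,x)=k(v-x)/\psi(v),\qquad0<x<v .
\]
By convexity, each step at least halves the state with probability at least $1/2$. So, if $X_0>b>0$, there is a last state $\Lambda_b$ larger than $b$. For a measurable $\phi$ with $|\phi|\le1$, put
\begin{equation}\label{eq:f}
f(x)=E_x[\phi(\Lambda_b)],\qquad x>b .
\end{equation}
We describe the right tail of a distribution $F$ by the measures $\nu_b$ and the functions $U_y$ given by
\[
\nu_b(\mathrm dv)=\bar F(v)(\psi(v)-\psi(v-b))\ind_{\{v>b\}}\d v,\qquad U_y(x)=\int_y^\infty\bar F(v)k(v-x)\d v\quad(0<x<y).
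\]
The next result reduces the nonlinear equation for the tail to the chain, which does not depend on $F$.

\begin{proposition}\label{pr:transfer}
There is a constant $C$, depending only on $\psi$ and $j$, such that for all $F\in\K_j$, all $t_0\le b<y$ and all $|\phi|\le1$,
\begin{gather}
|L(b)-\psi(b)|\le Ck(b),\qquad|\nu_b(\R)-J(b)|\le C\lambda(b),\label{eq:mass}\\
\Big|\int_b^y\phi\d\nu_b-\int_b^yf(x)\big(U_y(x)-J'(x)\big)\d x\Big|\le C\lambda(b).\label{eq:transfer}
\end{gather}
\end{proposition}
\begin{proof}
Since $1/b\le\lambda(b)$, \eqref{eq:tails} gives $\int_b^\infty\bar Fk\le4j\lambda(b)$. By \eqref{eq:sub} and \eqref{eq:tails}, for $v\ge t_0$,
\[
\int_{-\infty}^v|F(u)-\ind_{\{u>0\}}|\,k(v-u)\d u\le C(1+k(v))\,E[|Y|+\psi(|Y|)]\le C'k(v).
\]
These two bounds imply \eqref{eq:mass}. Since $U\le U(0)\le C$ on $(0,\infty)$, they also show that $\Delta=\bar F(\psi-L-U)$ satisfies $\int_b^\infty|\Delta|\le C\lambda(b)$.

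Conditioning on the first step of the chain gives
\[
\psi(v)f(v)=\phi(v)(\psi(v)-\psi(v-b))+\int_b^vk(v-x)f(x)\d x .
\]
Multiply by $\bar F(v)$ and integrate over $(b,y)$. This yields $\int_b^y\phi\d\nu_b=\int_b^yf\,(\psi\bar F-U+U_y)$. As $\psi\bar F-U=\Delta-J'$, we obtain \eqref{eq:transfer}.
\end{proof}

Call a convex score \emph{regular} if $s\mapsto\log\lambda(e^s)$ is concave or convex on some half-line $[s_*,\infty)$. In that case $\lambda$ is eventually monotone. With $\gamma$ denoting Euler's constant, put
\[
H(s)=\gamma+\log a(e^s),\qquad T(s)=s-H(s)=-\gamma-\log\lambda(e^s).
\]
For a regular admissible score and large $s_*$, the map $T$ is continuous and strictly increasing to infinity on $[s_*,\infty)$, and $T(s)\le s-\gamma$. So each $\theta\ge s_*$ has a backward orbit increasing to infinity, defined by $s_0(\theta)=\theta$ and $T(s_{n+1}(\theta))=s_n(\theta)$. We write
\[
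r_n(\theta)=e^{s_n(\theta)},\qquad b_n=r_n(s_*),\qquad\Theta=(s_*,s_1(s_*)).
\]

\begin{proposition}\label{pr:chain}
Let $\psi$ be convex, admissible and regular, and let $s_*$ be sufficiently large.
\begin{enumerate}
\item[(a)] If $\mathcal I(\psi)=\infty$, then for all $b$ and $\phi$ the function \eqref{eq:f} has a limit $f(\infty)$ at infinity.
\item[(b)] If $\mathcal I(\psi)<\infty$, then $a$ is eventually nondecreasing and tends to infinity. Moreover, for distinct $\theta,\vartheta\in\Theta$,
\[
P_x\big(\Lambda_{b_n}\le r_n(\vartheta)\big)\to\ind_{\{\theta<\vartheta\}}\qquad(n\to\infty),
\]
uniformly over $N>n$ and $x\in[r_N(\theta)/2,r_N(\theta)]$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Informally, the cube in \eqref{eq:test} arises as follows. One step lowers $\log X$ by about $H$, with noise of order one. The position, measured in units of one step, thus gains a variance of order $H^{-2}$ per step, and crossing an interval $\mathrm ds$ takes about $\mathrm ds/H$ steps. The total variance is of order $\int H^{-3}\d s$.

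\section{Koenker distributions for a general loss}\label{sec:main}

We begin with existence.

\begin{theorem}\label{th:exist}
Let $\psi$ be a concave or convex score such that $\lambda$ is eventually monotone. A Koenker distribution for $\psi$ exists if and only if $m(t)\to\infty$ and $\lambda(t)\to0$. In that case there is a symmetric one with flux $j$ for every $j>0$.
\end{theorem}
\begin{proof}
If both conditions hold, then $\psi$ is admissible, and Propositions~\ref{pr:compact} and~\ref{pr:approx} with $R_-=R_+\to\infty$ provide the distribution.

Conversely, let $F$ be a Koenker distribution. If $m$ is bounded, then $J(y)\le\bar F(y)m(\infty)\to0$ as $y\to\infty$. This contradicts Proposition~\ref{pr:basic}.

If $\lambda$ does not tend to $0$, then $\lambda\ge c>0$ on some half-line $[t_1,\infty)$. For $v>b>t_1$ we then have $\psi(v-b)\le\psi(v-b+t_1)\le e^{-c(b-t_1)}\psi(v)$. For $x>0$ we also have $F(0)\psi(x)\bar F(x)\le\bar F(x)L(x)\le U(x)$. Therefore
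\[
F(0)\int_b^\infty\bar F\psi\le\int_b^\infty U=\int_b^\infty\bar F(v)\psi(v-b)\d v\le e^{-c(b-t_1)}\int_b^\infty\bar F\psi .
\]
Here $F(0)>0$ and $0<\int_b^\infty\bar F\psi\le U(0)/c<\infty$, so the inequality fails for large $b$.
\end{proof}

The heavy tails of the Student examples cannot be avoided by changing the loss within this class.

\begin{corollary}
For a score as in Theorem~\ref{th:exist}, every Koenker distribution satisfies $E[\Psi(Y_+)]=E[\Psi((-Y)_+)]=\infty$.
\end{corollary}
\begin{proof}
The score is admissible by Theorem~\ref{th:exist}. By \eqref{eq:t0}, $L(v)\le\psi(v)E[\psi(t_0+|Y|)]/\psi(t_0)$ for $v\ge t_0$. Hence $J(y)\le\int_y^\infty\bar FL\le C\int_y^\infty\bar F\psi$ for $y\ge t_0$. Since $J$ does not tend to zero, $E[\Psi(Y_+)]=\int_0^\infty\bar F\psi$ is infinite. The same applies to $-Y$.
\end{proof}

We now turn to uniqueness and symmetry.

\begin{theorem}\label{th:test}
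Let $\psi$ be a regular convex score with $\lambda(t)\to0$. Then every Koenker distribution for $\psi$ has a unique median and a flux $j\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\mathcal I(\psi)=\infty$, there is exactly one Koenker distribution with any given median and flux, and it is symmetric.
\item[(b)] If $\mathcal I(\psi)<\infty$, then for every $j>0$ there are pairwise distinct Koenker distributions $F_{\theta_-,\theta_+}$, $(\theta_-,\theta_+)\in\Theta^2$, all with median $0$ and flux $j$. Those with $\theta_-\ne\theta_+$ are not symmetric about any point.
\end{enumerate}
\end{theorem}
\begin{proof}
The score is admissible, so the flux is finite by \eqref{eq:sub}. Since $k>0$ and $0<F<1$, both $L$ and $F=L/(L+U)$ are strictly increasing, and the median is unique. By translation we take it to be $0$.

(a) A symmetric solution exists by Theorem~\ref{th:exist}. Let $F$ be any solution with flux $j$, so that $J'=0$. As $y\to\infty$, we have $\int_0^yU_y=\nu_y(\R)\to j$ by \eqref{eq:mass}, while $0\le U_y\le\int_y^\infty\bar Fk\to0$. The mass of $U_y$ thus escapes to infinity. By \eqref{eq:transfer} and Proposition~\ref{pr:chain}(a),
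\[
\Big|\int\phi\d\nu_b-jf(\infty)\Big|\le C\lambda(b),
\]
and $f(\infty)$ does not depend on $F$. Taking the supremum over $\phi$, we see that two solutions $F_1,F_2$ with flux $j$ satisfy
\begin{equation}\label{eq:tv}
\|\nu_b^{F_1}-\nu_b^{F_2}\|_{TV}\le2C\lambda(b)\to0\qquad(b\to\infty).
\end{equation}

Let $F_0=\max(F_1,F_2)$, and index $L$, $U$ and $J$ accordingly. Since $F_0(u)\bar F_0(v)\le F_1(u)\bar F_1(v)+F_2(u)\bar F_2(v)$, we have $F_0\in\K_{2j}$. The density of $\nu_b^{F_0}$ lies between those of $\nu_b^{F_1}$ and $\nu_b^{F_2}$. So \eqref{eq:mass} and \eqref{eq:tv} give $J_0(+\infty)=j$. The same argument for the reflected distributions gives $J_0(-\infty)=j$.

On the other hand, $U_0\le U_i$ and $L_0\ge L_i$ for $i=1,2$. At each point, choosing $i$ with $F_0=F_i$ there, we find
\[
J_0'=F_0U_0-\bar F_0L_0\le F_iU_i-\bar F_iL_i=0 .
\]
Hence the continuous function $J_0'$ vanishes identically. At the common median this means $U_0(0)=L_0(0)$. Consequently there is equality throughout
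\[
U_0(0)\le U_i(0)=L_i(0)\le L_0(0),\qquad i=1,2 .
\]
Since $k>0$, this forces $F_0=F_i$ on both half-lines. Thus $F_1=F_2$.

(b) Let $F^N$ be a distribution given by Proposition~\ref{pr:approx} with $R_\pm=r_N(\theta_\pm)$. Let $F=F_{\theta_-,\theta_+}$ be a weak limit along a subsequence. It is a Koenker distribution with median $0$ and flux $j$. We show that its right tail determines $\theta_+$.

Write $R=R_+$. For $F^N$, the function $-J'$ has integral $j$ over $(0,R)$, and it vanishes wherever $\bar F^N\ne\epsilon_+$. On this interval $0\le-J'\le\epsilon_+L$. By \eqref{eq:tails}, $\epsilon_+(\psi(R)-\psi(R/2))\le4j\lambda(R/2)$. For large $N$, \eqref{eq:mass} gives $L(R/2)\le2\psi(R/2)$, and the monotonicity of $a$ gives $\psi(R)\ge2^{a(R/2)}\psi(R/2)$. Therefore
\[
\int_0^{R/2}(-J')\le\epsilon_+R\,\psi(R/2)\le\frac{8j\,a(R/2)}{2^{a(R/2)}-1}\to0 .
\]
So the mass of $-J'$ concentrates on $[R/2,R]$.

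Fix $\vartheta\in\Theta\setminus\{\theta_+\}$. Apply \eqref{eq:transfer} to $F^N$ with $b=b_n$, $y=R$ and $\phi=\ind_{(b_n,r_n(\vartheta)]}$, noting that $U_R=0$. Let $N\to\infty$ along the subsequence, and then let $n\to\infty$. Proposition~\ref{pr:chain}(b) gives
\[
\lim_{n\to\infty}\nu^F_{b_n}\big((b_n,r_n(\vartheta)]\big)=j\,\ind_{\{\theta_+<\vartheta\}} .
\]
These limits determine $\theta_+$. Computed for the reflection of $F$, they determine $\theta_-$ in the same way. Hence different pairs give different distributions. If $F$ is symmetric, its centre is its median $0$, and so $\theta_-=\theta_+$.
\end{proof}

For $\psi(t)=t^{p-1}$ with $p\ge2$, multiplying $Y$ by $\sigma>0$ multiplies the flux by $\sigma^p$. The family in part (a) is then the Student location-scale family of \cite{BBP} and \cite{BMP}. All three possible behaviours occur in a single scale of losses.

\begin{corollary}
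Let $\alpha>0$, and let $\psi$ be a convex score with $\psi(t)=\exp\exp((\log t)^\alpha)$ for large $t$. If $\alpha\le1/3$, the Koenker distributions are symmetric and are parametrised by their median and flux. If $1/3<\alpha<1$, there is a continuum of asymmetric ones with any given median and flux. If $\alpha\ge1$, there are none.
\end{corollary}
\begin{proof}
For large $s$ we have $\log a(e^s)=s^\alpha+(\alpha-1)\log s+\log\alpha$. If $\alpha\ge1$, then $\lambda$ is eventually nondecreasing and Theorem~\ref{th:exist} applies. If $\alpha<1$, this function is eventually concave, $\lambda\to0$, and $\mathcal I(\psi)$ converges together with $\int^\infty s^{-3\alpha}\d s$. Now apply Theorem~\ref{th:test}.
\end{proof}

\appendix
\section*{Appendix}

We prove Proposition~\ref{pr:chain}. Since $a\ge1$, the integral $\mathcal I(\psi)$ converges together with $\int^\infty H^{-3}$. By regularity, the one-sided derivative $H'$ has a limit, which is nonnegative because $H>0$. After increasing $s_*$, one of the following holds.
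\begin{enumerate}
\item[(A)] $a\le A$ on $[1,\infty)$ for some constant $A$. Then $\mathcal I(\psi)=\infty$.
\item[(B)] $H'\ge\beta$ on $[s_*,\infty)$ for some $\beta\in(0,1)$. Then $\mathcal I(\psi)<\infty$.
\item[(C)] On $[s_*,\infty)$, $H$ is concave and increases to infinity, with $H'\le1/2$ and $H'\to0$.
\end{enumerate}

\paragraph{Preliminaries.}
Extend $f$ by $0$ on $(0,b]$. Let $f^+$ and $f^-$ be its upper and lower limits at infinity, and put $\omega=f^+-f^-$. For $X_0=x>y>\max(t_0,b)$, let $Z_y$ be the first state in $(0,y]$. Its density is a mixture over $v>y$ of the densities
\begin{equation}\label{eq:landing}
z\mapsto\frac{k(v-z)}{\psi(v)-\psi(v-y)},\qquad0<z<y .
\end{equation}
By \eqref{eq:growth} these are bounded by $2\lambda(y)$. Also $P(x,\cdot)\le\lambda(x)$. So $Z_y$ and $X_1$ tend to infinity in probability as $y$ and $x$ do, and the strong Markov property gives
\begin{equation}\label{eq:mean}
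|f(x)-E_x[f(Z_y)]|\le2b\lambda(y),\qquad|f(x)-E_x[f(X_1)]|\le b\lambda(x).
\end{equation}

In cases (B) and (C) the function $a$ is eventually nondecreasing and tends to infinity. We then generate the step from $v$ to $X$ by solving $\int_{v-X}^v\lambda=\zeta$, where $\zeta$ is standard exponential. For large $v$, \eqref{eq:t0} gives $X\le v\zeta/a(v)$. Moreover, either $X\ge v/2$ or $\zeta\le Xa(v)/(v-X)$, and in both cases $X\ge v\zeta/(a(v)+2\zeta)$. Thus, for $v\ge e^{s_*}$,
\begin{equation}\label{eq:step}
\log X=T(\log v)+\xi-\delta,\qquad\xi=\gamma+\log\zeta,\qquad0\le\delta\le2\zeta/a(v).
\end{equation}
The variable $\xi$ has mean $0$, variance $\pi^2/6$ and exponentially bounded tails. We label the logarithms of the successive states backwards, as $S_N,S_{N-1},\dots$. The step from $S_{i+1}$ to $S_i$ uses $\zeta_i$, $\xi_i$ and $\delta_i$, where the $\zeta_i$ are independent.

To prove (b) it suffices to establish the following statement.
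\begin{quote}
$(*)$ Let $\theta\in\Theta$, $\vartheta\in\overline\Theta\setminus\{\theta\}$ and $|S_N-s_N(\theta)|\le\log2$. The probability that $S_n$ and $s_n(\theta)$ lie strictly on the same side of $s_n(\vartheta)$ tends to $1$ as $n\to\infty$, uniformly in $N>n$ and $S_N$.
\end{quote}
Indeed, apply $(*)$ at index $n$ with $\vartheta=s_*$, and at index $n-1$ with $\vartheta=s_1(s_*)$. With probability tending to $1$ we get $S_{n-1}<\log b_n<S_n$, that is, $\Lambda_{b_n}=e^{S_n}$. One more application of $(*)$ gives (b).

\paragraph{Case (A).}
For $v>y\ge2$ and $z\le y/2$,
\[
k(v-z)\ge k(v/2)\ge\frac{2\psi(v/2)}{v}\ge\frac{2^{1-A}\psi(v)}{v}\ge\frac{2^{1-A}}{A}\,k(v).
\]
The denominator in \eqref{eq:landing} is at most $yk(v)$. Hence the laws of $Z_y$, for all starting points above $y$, have a common component of mass $c=2^{-A}/A$. Letting $y\to\infty$ in \eqref{eq:mean} gives $\omega\le(1-c)\omega$. So $\omega=0$, which proves (a).

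\paragraph{Case (B).}
Here $T$ is $(1-\beta)$-Lipschitz on $[s_*,\infty)$, so
\begin{equation}\label{eq:sep}
|s_i(\theta)-s_i(\vartheta)|\ge(1-\beta)^{-i}|\theta-\vartheta| .
\end{equation}
With probability tending to $1$, $|\xi_i|+2\zeta_i\le i$ for all $i\ge n$. On this event, for large $n$, downward induction in \eqref{eq:step} gives $|S_i-s_i(\theta)|\le2i/\beta$ for $n\le i\le N$. Indeed, $(1-\beta)\,2(i+1)/\beta+i\le2i/\beta$ for $i\ge2/\beta$, and \eqref{eq:sep} with $\vartheta=s_*$ keeps the path above $s_*$. Comparing this bound with \eqref{eq:sep} proves $(*)$.

\paragraph{Case (C): approximation by a random walk.}
Fix $\theta\in\Theta$, and write $s_i=s_i(\theta)$ and $d_i=s_{i+1}-s_i=H(s_{i+1})$. The $d_i$ increase to infinity. The ratio $q_i=d_i/d_{i+1}\ge1/2$ is the slope of the convex function $T$ over $[s_{i+1},s_{i+2}]$, so it increases to $1$. Since $\int_{s_i}^{s_{i+1}}H^{-3}$ lies between $d_i^{-2}$ and $8d_i^{-2}$ for $i\ge1$, the integral $\mathcal I(\psi)$ converges together with $\sum d_i^{-2}$.

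Let $n\to\infty$. Let $N>n$ and $S_N$ depend on $n$ in any way such that
\[
V:=\sum_{i=n}^{N-1}d_i^{-2}\le2,\qquad|S_N-s_N|\le d_N .
\]
Let $\eta\in\{0,3\}$, drive the path with $e^{-\eta/d_i}\zeta_i$ in place of $\zeta_i$, and put $W_i=(S_i-s_i)/d_i$. We claim that, in probability,
\begin{equation}\label{eq:walk}
S_n\to\infty,\qquad\sum_{i=n}^{N-1}\delta_i\to0,\qquad W_n-W_N+\eta V-\sum_{i=n}^{N-1}\frac{\xi_i}{d_i}\to0 .
\end{equation}
As long as $S_{i+1}\ge s_*$, \eqref{eq:step} reads
\begin{equation}\label{eq:W}
W_i=\frac{c_i}{q_i}W_{i+1}+\frac{\xi_i-\eta/d_i-\delta_i}{d_i},
\end{equation}
where $c_i$ is the slope of $T$ between $s_{i+1}$ and $S_{i+1}$. (Take $c_i=q_i$ if these points coincide.)

Fix an integer $K>8$. If $i$ is large and $|W_{i+1}|\le K$, then $S_{i+1}\in[s_{i+1-2K},s_{i+1+2K}]$, because $q_i\to1$. It follows that $q_{i-2K-1}\le c_i\le q_{i+2K}$ and $H(S_{i+1})\ge d_{i-2K}\ge d_i/2$. Hence
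\begin{equation}\label{eq:err}
|c_i/q_i-1|\le\kappa_i:=2(q_{i+2K}-q_{i-2K-1}),\qquad\delta_i\le4\zeta_ie^{-d_i/2}.
\end{equation}
The series $\sum\kappa_i$ converges by telescoping, and $e^{-d_i/2}=o(d_i^{-2})$. So
\[
D=\sum_{i=n}^{N-1}\big(K\kappa_i+4\zeta_ie^{-d_i/2}\big)
\]
tends to $0$ in mean. By Kolmogorov's inequality, with probability at least $1-4/(K-8)^2-o(1)$ we have $D\le1$ and $|\sum_{i=l}^{N-1}\xi_i/d_i|\le K-8$ for all $n\le l<N$. On this event, downward induction in \eqref{eq:W} gives $|W_i|\le1+6+(K-8)+1=K$ for all $n\le i\le N$. Then $S_n\ge s_{n-2K}$, and the last two quantities in \eqref{eq:walk} are at most $D$ in absolute value. Since $K$ is arbitrary, the claim follows.

\paragraph{Case (C) with $\mathcal I(\psi)<\infty$.}
In the setting of $(*)$ we have $V\to0$ and $W_N\to0$. So \eqref{eq:walk} with $\eta=0$ gives $W_n\to0$ in probability. The numbers $w_i=(s_i(\vartheta)-s_i)/d_i$ are nonzero, and $|w_i|\le1$ for $i\ge1$ because $s_{i-1}<s_i(\vartheta)<s_{i+1}$. They satisfy $w_i=(c_i/q_i)w_{i+1}$, with slopes $c_i$ that obey the first bound in \eqref{eq:err} for large $i$. Thus $w_i$ has a nonzero limit, and $(*)$ follows.

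\paragraph{Case (C) with $\mathcal I(\psi)=\infty$.}
We first bound the variation of $f$ between nearby points. Write $P(v,z)=\lambda(v-z)\exp(-\int_0^z\lambda(v-t)\d t)$. Since $\lambda$ is eventually nonincreasing and $a$ is eventually nondecreasing, for large $v$, $v\le v'\le ev$ and $z\le v/2$ we have
\[
P(v',z)\ge\frac{v-z}{v'-z}P(v,z)\ge\frac16P(v,z).
\]
The two transition laws therefore have a common component of mass $1/12$. By \eqref{eq:mean},
\begin{equation}\label{eq:near}
\limsup_{v\to\infty}\ \sup_{v\le v'\le ev}|f(v)-f(v')|\le\frac{11}{12}\,\omega .
\end{equation}

For large $n$ choose $N$ with $1\le V\le2$, and put $y=e^{s_{N+1}}$. From any starting point above $y$, the probability that $Z_y<e^{s_{N-1}}$ is at most $2e^{s_{N-1}}\lambda(y)\le2e^{-d_{N-1}}$, which tends to $0$. By \eqref{eq:mean}, there are therefore points $x^\pm\in[e^{s_{N-1}},e^{s_{N+1}}]$ with $f(x^\pm)\to f^\pm$. Both satisfy $|\log x^\pm-s_N|\le d_N$.

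Run the chain from $x^+$ for $N-n$ steps. The bounded martingale $E[\phi(\Lambda_b)\mid X_0,\dots,X_l]$ equals $f(X_l)$ while $X_l>b$, and its mean tends to $f^+$. The final state tends to infinity in probability, by \eqref{eq:walk}. So the expected excess of the final value of the martingale over $f^+$ tends to $0$, and this value converges to $f^+$ in $L^1$. The same reasoning applies to $x^-$. Doob's maximal inequality now gives, for the paths from $x^\pm$,
\begin{equation}\label{eq:stay}
\max_{n\le i\le N}|f(e^{S_i})-f^\pm|\to0\qquad\text{in probability}.
\end{equation}

This remains true for the paths with $\eta=3$. Indeed, with $\rho_i=e^{3/d_i}$, the law of $(\zeta_i/\rho_i)_{n\le i<N}$ has a density with respect to that of $(\zeta_i)_{n\le i<N}$, and the second moment of this density is
\[
\prod_{i=n}^{N-1}\Big(1+\frac{(\rho_i-1)^2}{2\rho_i-1}\Big)\le e^{CV}\le e^{2C}.
\]
By the Cauchy--Schwarz inequality, events whose probability tends to $0$ keep this property.

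Finally, run paths from $x^+$ and $x^-$ with the same $\zeta_i$. Use $\eta=3$ for the path that starts higher and $\eta=0$ for the other. The difference of their values of $W$ starts in $[0,2]$. By \eqref{eq:walk} it ends below $2-3V+o(1)<0$, with probability tending to $1$. Consider the first step $i$ at which the difference of the $S_i$ becomes negative. Since $T$ is increasing, that difference is at least $-3/d_i-\delta_i$, where $\delta_i$ belongs to the path with $\eta=3$. With probability tending to $1$, the two paths are therefore within distance $1$ at this step.

Together with \eqref{eq:stay}, this produces points $v\to\infty$ and $v'\in[v,ev]$ with $|f(v)-f(v')|\to\omega$. By \eqref{eq:near}, $\omega=0$. This proves (a) and completes the proof of Proposition~\ref{pr:chain}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Abdous and R\'emillard(1995)]{AR}
Abdous, B. and B. R\'emillard (1995). Relating quantiles and expectiles under weighted-symmetry. \emph{Ann. Inst. Statist. Math.} 47, 371--384.

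\bibitem[Bellini et~al.(2014)]{BKMR}
Bellini, F., B. Klar, A. M\"uller, and E. Rosazza Gianin (2014). Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54, 41--48.

\bibitem[Bernardi et~al.(2016)]{BBP}
Bernardi, M., V. Bignozzi, and L. Petrella (2016). On the $L_p$-quantiles for the Student $t$ distribution. arXiv:1605.07947.

\bibitem[Bignozzi et~al.(2024)]{BMP}
Bignozzi, V., L. Merlo, and L. Petrella (2024). Inter-order relations between equivalence for $L_p$-quantiles of the Student's $t$ distribution. \emph{Insurance Math. Econom.} 116, 44--50.

\bibitem[Breckling and Chambers(1988)]{BC}
Breckling, J. and R. Chambers (1988). $M$-quantiles. \emph{Biometrika} 75, 761--771.

\bibitem[Chen(1996)]{Chen}
Chen, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. \emph{Statist. Probab. Lett.} 29, 107--115.

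\bibitem[Janson et~al.(2008)]{JLL}
Janson, S., C. Lavault, and G. Louchard (2008). Convergence of some leader election algorithms. arXiv:0802.1389.

\bibitem[Jones(1994)]{Jones}
Jones, M. C. (1994). Expectiles and $M$-quantiles are quantiles. \emph{Statist. Probab. Lett.} 20, 149--153.

\bibitem[Kakutani(1948)]{Kakutani}
Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.

\bibitem[Koenker(1993)]{Koenker}
Koenker, R. (1993). When are expectiles percentiles? \emph{Econometric Theory} 9, 526--527.

\bibitem[Kruzhkov(1970)]{Kruzhkov}
Kruzhkov, S. N. (1970). First order quasilinear equations in several independent variables. \emph{Math. USSR-Sb.} 10, 217--243.

\bibitem[Nevzorov et~al.(2003)]{NBA}
Nevzorov, V. B., N. Balakrishnan, and M. Ahsanullah (2003). Simple characterizations of Student's $t_2$-distribution. \emph{The Statistician} 52, 395--400.

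\bibitem[Newey and Powell(1987)]{NP}
Newey, W. K. and J. L. Powell (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.

\bibitem[Sethuraman and Shahar(2018)]{SS}
Sethuraman, S. and D. Shahar (2018). Hydrodynamic limits for long-range asymmetric interacting particle systems. arXiv:1802.09674.

\bibitem[Shepp(1965)]{Shepp}
Shepp, L. A. (1965). Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.} 36, 1107--1112.

\bibitem[Szavits-Nossan and Uzelac(2006)]{SU}
Szavits-Nossan, J. and K. Uzelac (2006). Totally asymmetric exclusion process with long-range hopping. arXiv:cond-mat/0610510.

\bibitem[van~de Brug et~al.(2015)]{BKM}
van de Brug, T., W. Kager, and R. Meester (2015). The asymptotics of group Russian roulette. arXiv:1507.03805.

\bibitem[Yanev and Ahsanullah(2010)]{YA}
Yanev, G. P. and M. Ahsanullah (2010). Characterizations of Student's $t$-distribution via regressions of order statistics. arXiv:1010.4355.

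\bibitem[Zou(2014)]{Zou}
Zou, H. (2014). Generalizing Koenker's distribution. \emph{J. Statist. Plann. Inference} 148, 123--127.

\end{thebibliography}
\end{document}
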